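# Deciding When Nested Vacuous Reduct Semantics Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vacuous reduct construction turns two argumentation semantics into a third, so it can be nested. We consider all semantics obtained in this way from the conflict-free, naive, admissible, complete, preferred, semi-stable, stable, ideal and grounded semantics, and ask whether one can decide if two of them coincide on all finite argumentation frameworks. We show that this problem is PSPACE-complete, and that it is solvable in polynomial time if grounded and ideal semantics are not used. Both results rest on an exact characterisation of the vacuity conditions that can hold together in one framework. If set difference of semantics is admitted as a second operation, the problem becomes undecidable, already over the conflict-free, admissible and grounded semantics.

## 1 Introduction

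An abstract argumentation framework (AF) [7] is a directed graph of arguments and attacks, and a semantics selects sets of arguments, called extensions, that can be accepted together. Thimm [14] introduced a general way of building new semantics from old ones. The *vacuous reduct semantics* $\mathrm{vac}_\sigma(\tau)$ keeps a $\sigma$-extension if the part of the AF that it leaves undecided, its reduct [3], has no non-empty $\tau$-extension.

Different combinations often yield the same semantics. Blümel and Thimm [6] combine nine classical semantics in all possible pairs and prove a table of such correspondences one by one. For example, $\mathrm{vac}_{\mathsf{co}}(\mathsf{sst})$ is the preferred semantics. Their table covers a single application of the construction, but its entries can be combined again. Such nestings define the strongly undisputed sets [14] and approximate the weakly preferred semantics [5].

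This raises the question of whether the table can be continued mechanically: *is there an algorithm that decides whether two nested expressions denote the same semantics?* The question quantifies over all finite AFs, and for arbitrary first-order definable semantics it is undecidable by Trakhtenbrot's theorem. A positive answer must therefore use the particular form of the construction.

We make the following contributions, all for finite AFs and the nine semantics of [6].

- We characterise which vacuity conditions, of any nesting depth, can hold and fail together in one AF (Section 4).
- We show that equality and inclusion of nested vacuous reduct semantics are PSPACE-complete, and decidable in polynomial time without grounded and ideal semantics (Section 5).
- We show that equality is undecidable once set difference of semantics is also allowed (Section 6).

Section 2 fixes notation and Section 3 reduces the question to one about vacuity alone. Related work is the subject of Section 7, and Section 8 concludes. Proofs not given in the text are in the appendix.

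## 2 Preliminaries

An *AF* is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. The *reduct* $F^E$ is the restriction of $F$ to $A\setminus(E\cup E^+)$. The set $E$ *defends* $a$ if all attackers of $a$ are in $E^+$. An argument is *unattacked* if it has no attacker.

We use nine *basic semantics* [2]. A set $E$ is

- conflict-free ($\mathsf{cf}$) if $E\cap E^+=\emptyset$, and naive ($\mathsf{na}$) if it is maximal conflict-free;
- admissible ($\mathsf{adm}$) if it is conflict-free and defends its members, and complete ($\mathsf{co}$) if it also contains all it defends;
- preferred ($\mathsf{pr}$) if it is maximal admissible, and semi-stable ($\mathsf{sst}$) if in addition its reduct is inclusion-minimal among those of preferred sets;
- stable ($\mathsf{stb}$) if it is conflict-free with empty reduct;
- ideal ($\mathsf{id}$) if it is the largest admissible set contained in all preferred sets;
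- grounded ($\mathsf{gr}$) if it is the least complete set.

Equality and inclusion of semantics always refer to all AFs.

**Definition 1** ([14, 5]). $\mathrm{vac}_\sigma(\tau)(F)=\{E\in\sigma(F)\mid\tau(F^E)\subseteq\{\emptyset\}\}$.

A semantics is *live* in $F$ if it has a non-empty extension there, and *vacuous* otherwise. We call $F$ *$T$-vacuous* if all members of $T$ are vacuous in $F$. A *$\sigma$-successor* of $F$ is a reduct $F^E$ with $\emptyset\neq E\in\sigma(F)$.

The *level* of $F$ is 3 if $\mathsf{gr}$ is live, 2 if $\mathsf{id}$ is live but $\mathsf{gr}$ is not, 1 if $\mathsf{pr}$ is live but $\mathsf{id}$ is not, and 0 otherwise. We call $F$ *dead* if all its arguments attack themselves, which includes the empty AF. We call $F$ *decided* if its grounded extension is non-empty and stable.

| $\sigma$ | $\mathsf{cf},\mathsf{adm}$ | $\mathsf{co},\mathsf{gr}$ | $\mathsf{id}$ | $\mathsf{pr},\mathsf{sst}$ | $\mathsf{na}$ | $\mathsf{stb}$ |
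|---|---|---|---|---|---|---|
| $\emptyset\in\sigma(F)$ | always | level $\le2$ | level $\le1$ | level 0 | $F$ dead | $F$ empty |

*Table 1: When the empty set is an extension.*

## 3 Nested vacuous reduct semantics

The order in which vacuity conditions are imposed does not matter, so we collect them in a set.

**Definition 2.** If $\sigma$ is a basic semantics and $T$ is a finite set of terms, then $\sigma[T]$ is a *term* with *head* $\sigma$. It denotes the semantics
$$\sigma[T](F)=\{E\in\sigma(F)\mid F^E\text{ is }T\text{-vacuous}\}.$$
The terms $\sigma=\sigma[\emptyset]$ are *atoms* and have depth 0. Otherwise the depth of $\sigma[T]$ is one more than the largest depth in $T$.

Since $\mathrm{vac}_{\sigma[T]}(t)=\sigma[T\cup\{t\}]$, terms are just a notation for nested $\mathrm{vac}$-expressions. No term is live in a dead AF, and every term is live in a decided one.

**Example 1.** The undisputed semantics is $\mathsf{cf}[\mathsf{adm}]$ and the strongly undisputed semantics is $\mathsf{cf}[\mathsf{cf}[\mathsf{adm}]]$.

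**Definition 3.** The *correspondence problem* asks, for two given terms $s$ and $t$, whether $s=t$ as semantics. The *inclusion problem* asks whether $s\subseteq t$.

We first collect some facts on reducts. They are mostly forms of the modularization property [4].

**Lemma 1.** *Let $E$ be admissible in $F$ and $D$ a set of arguments of $F^E$. Then $F^{E\cup D}=(F^E)^D$, and the equivalence $E\cup D\in\sigma(F)\Leftrightarrow D\in\sigma(F^E)$ holds*

1. *for $\sigma\in\{\mathsf{cf},\mathsf{na},\mathsf{adm},\mathsf{co},\mathsf{pr},\mathsf{stb}\}$;*
2. *for $\sigma\in\{\mathsf{sst},\mathsf{id}\}$, if $E$ is contained in the ideal extension;*
3. *for all basic $\sigma$, if $E$ is contained in the grounded extension.*

**Lemma 2.** *Let $E$ be conflict-free in $F$.*

1. *If $E\in\sigma(F)$ for a basic $\sigma\ne\mathsf{na}$, then $\emptyset\in\sigma(F^E)$.*
2. *If $E$ is preferred, or an admissible subset of the grounded extension, then every term live in $F^E$ is live in $F$.*
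3. *If $F^E$ is dead, then $E$ is naive.*
4. *If $F^E$ has level at most 2, then $E$ contains the grounded extension.*

The next observation extends [6, Corollary 1] to nested terms.

**Proposition 1.** *The terms $\mathsf{adm}[T]$, $\mathsf{co}[T]$ and $\mathsf{pr}[T]$ are live in the same AFs.*

A *condition* is a term in which $\mathsf{adm}$ and $\mathsf{co}$ do not occur. By Proposition 1, we assume from now on that all terms inside brackets are conditions.

For some pairs of heads, no vacuity conditions can produce an inclusion. We call $(\sigma,\tau)$ *exceptional* in the following cases:

- (E1) $\sigma\in\{\mathsf{cf},\mathsf{na}\}$ and $\tau\notin\{\mathsf{cf},\mathsf{na}\}$;
- (E2) $\sigma\in\{\mathsf{adm},\mathsf{co},\mathsf{pr}\}$ and $\tau=\mathsf{sst}$;
- (E3) $\sigma\in\{\mathsf{adm},\mathsf{co},\mathsf{pr},\mathsf{sst},\mathsf{stb}\}$ and $\tau\in\{\mathsf{id},\mathsf{gr}\}$;
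- (E4) $\sigma=\mathsf{id}$ and $\tau=\mathsf{gr}$.

In all other cases the question reduces to one about the empty extension.

**Proposition 2.** *If $(\sigma,\tau)$ is exceptional, then $\sigma[S]\not\subseteq\tau[T]$. Otherwise:*

1. *For $\sigma\neq\mathsf{na}$, we have $\sigma[S]\subseteq\tau[T]$ iff there is no AF $G$ with $\emptyset\in\sigma[S](G)\setminus\tau[T](G)$.*
2. *$\mathsf{na}[S]\subseteq\tau[T]$ iff $\mathsf{cf}[S]\subseteq\mathsf{cf}[T]$, that is, iff every $S$-vacuous AF is $T$-vacuous.*

## 4 Realisability of vacuity conditions

For AFs $F,G,H$ and $\sigma\notin\{\mathsf{adm},\mathsf{co}\}$ we define three sets of conditions:
$$L(F)=\{t\mid t\text{ is live in }F\},\qquad \Lambda(H)=\{t\mid t(H)\neq\emptyset\},$$
$$W_\sigma(G)=\{\sigma[T]\mid T\cap L(G)=\emptyset\}.$$
Thus $W_\sigma(G)$ consists of the conditions that a $\sigma$-successor $G$ witnesses as live. Several subscripts on $W$ denote a union. Note that
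$$\Lambda(H)=L(H)\cup\bigcup_{\sigma:\ \emptyset\in\sigma(H)}W_\sigma(H).\tag{1}$$

We now describe all sets $L(F)$. Each consists of one part that fixes the level and further parts that can be added independently of each other.

**Definition 4.** Let $\Lambda_3(H)=\Lambda(H)$. Let $\Lambda_2(H)$ be $\Lambda(H)$ without the conditions with head $\mathsf{gr}$, and let $\Lambda_1(H)$ be $\Lambda(H)$ without those with head $\mathsf{gr}$ or $\mathsf{id}$. For $\ell\ge1$, an *$\ell$-seed* is a set $\Lambda_\ell(H)$ where $H$ has level less than $\ell$. The only *0-seed* is $\{\mathsf{cf},\mathsf{na}\}$.

An *$\ell$-packet* is a set of one of the following forms:

- (P1) $W_{\mathsf{cf},\mathsf{na}}(G)$;
- (P2) $W_{\mathsf{cf}}(G)$, where $G$ is not dead;
- (P3) $L(G)\cup W_{\mathsf{cf},\mathsf{pr},\mathsf{sst}}(G)$, where $G$ has level 0 and is not dead;
- (P4) $L(G)\cup W_{\mathsf{cf},\mathsf{pr}}(G)$, where $G$ has level 0 and is not dead.

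The forms (P3) and (P4) are allowed only for $\ell=1$. For $\ell=3$, the AF $G$ in (P1) and (P2) must have level 3.

**Theorem 1.** *A set of conditions equals $L(F)$ for a non-dead AF $F$ of level $\ell$ iff it is the union of an $\ell$-seed and finitely many $\ell$-packets.*

The difficulty in adding a packet is that a copy of $G$ brings many new conflict-free sets with it, whose reducts could make unwanted conditions live. Our constructions make these reducts decided, or show that they witness nothing new.

**Example 2.** Let $t_1=\mathsf{na}[\mathsf{gr}]$, $t_2=\mathsf{gr}[t_1]$ and $y=\mathsf{gr}[\mathsf{na}]$. Suppose $t_1$ and $t_2$ are live in $F$. Then $F$ has level 3. No 3-packet contains $t_1$ or $t_2$, so both lie in the seed $\Lambda(H)$. Now $t_2\in W_{\mathsf{gr}}(H)$ gives $t_1\notin L(H)$. By (1), $H$ is dead, so $y$ is live in $F$. Applying this to all $\mathsf{cf}$-successors of a reduct gives the correspondence
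$$\mathsf{cf}\big[\mathsf{cf}[t_1],\mathsf{cf}[t_2]\big]=\mathsf{cf}\big[\mathsf{cf}[t_1],\mathsf{cf}[t_2],\mathsf{cf}[y]\big].$$

## 5 Complexity of the correspondence problem

### 5.1 The general case

Every part in Theorem 1 refers to a smaller depth or a smaller level. This yields an algorithm.

**Theorem 2.** *The inclusion and correspondence problems are in PSPACE.*

*Proof.* Let $\Sigma$ consist of the conditions occurring as subterms of the input and the seven atoms that are conditions. Let $\Sigma_k$ be its members of depth at most $k$. The *$k$-type* of $F$ is $L(F)\cap\Sigma_k$. It determines the level of $F$, and it is empty iff $F$ is dead. For the empty type, $F$ may or may not be the empty AF, and we guess which whenever this matters.

We give a nondeterministic test of whether $X\subseteq\Sigma_k$ is a $k$-type. The empty set is one, and the 0-types form a fixed finite list. Otherwise, read off the level $\ell$ from $X$. By Theorem 1, $X$ is a $k$-type iff it is the intersection of $\Sigma_k$ with the union of an $\ell$-seed and some $\ell$-packets. At most $|\Sigma|$ packets are needed.

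Within $\Sigma_k$, a packet (P1) or (P2) is determined by the $(k-1)$-type of $G$. A packet (P3) or (P4) is determined by a $k$-type of level less than $\ell$. By (1) and Table 1, so is a seed for $\ell\geq1$. The side conditions can be read off these types.

We guess the types, check the union, and verify the types recursively one after another. The value $4k+\ell$ decreases with each call, and each call stores polynomially many bits. So the test runs in polynomial space.

By Proposition 2 and Table 1, non-inclusion for a non-exceptional pair is witnessed by the type of a single AF, which we guess and verify. Savitch's theorem completes the proof. ∎

The bound is tight, even for asking whether one further vacuity condition has any effect.

**Theorem 3.** *Deciding whether $\mathrm{vac}_s(t)=s$ is PSPACE-hard, already for terms over $\mathsf{na},\mathsf{pr},\mathsf{id},\mathsf{gr}$. Hence the inclusion and correspondence problems are PSPACE-complete.*

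### 5.2 Terms without grounded and ideal semantics

The hardness proof uses that an AF has at most one $\mathsf{gr}$-successor and at most one $\mathsf{id}$-successor, so that different conditions constrain the same reduct. Without these two semantics, witnesses for different conditions can always be merged into one AF.

**Theorem 4.** *For terms in which neither $\mathsf{gr}$ nor $\mathsf{id}$ occurs, the inclusion and correspondence problems are decidable in polynomial time.*

## 6 Adding set difference

A vacuity condition demands that the reduct has no non-empty $\tau$-extension. The opposite demand is expressed by $\sigma\setminus\mathrm{vac}_\sigma(\tau)$, where $(\sigma\setminus\tau)(F)=\sigma(F)\setminus\tau(F)$. Allowing this operation destroys decidability.

**Theorem 5.** *It is undecidable whether two expressions built from $\mathsf{cf}$, $\mathsf{adm}$ and $\mathsf{gr}$ by $\mathrm{vac}$ and set difference denote the same semantics.*

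The proof uses the reducts by all subsets of the grounded extension. They form a Boolean lattice, and with set difference one can require this lattice to encode a tiling.

## 7 Discussion

The closest work is [6], whose correspondence results concern terms of depth at most one. Earlier ones appear in [14, 5]. Theorem 2 decides every statement of this kind over the nine semantics, at any depth.

The complexity results of [14, 5] concern a fixed semantics with the AF as input. There, nesting climbs the polynomial hierarchy, and reasoning with weak admissibility is PSPACE-complete [8]. In our problem the semantics are the input and the AF is universally quantified. Theorem 4 shows that comparing semantics can be easy even when reasoning with them is hard.

Our proofs borrow from modal logic. The recursion in Theorem 2 and the use of quantified Boolean formulas in Theorem 3 follow the pattern of Ladner's proofs [11], with Theorem 1 replacing the free construction of tree models. A different modal logic with graph-changing operators for argumentation is studied in [9].

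Periodic tilings were encoded in lattices of finite sets by Almeida and Knudstorp [1] and by Pawlowski [13] to prove Medvedev's logic undecidable. Theorem 5 needs only an easier variant with strict inclusion. We prove it directly, using a standard grid criterion (see [12]), and claim no novelty for that step. The new step is its interpretation by reducts.

## 8 Conclusion

We characterised the sets of nested vacuity conditions that a finite AF can satisfy. As a consequence, the correspondence problem over the nine basic semantics is PSPACE-complete, and polynomial without grounded and ideal semantics. With set difference it is undecidable. We leave open the exact complexity when only one of $\mathsf{gr}$ and $\mathsf{id}$ is available, and whether decidability survives the addition of weakly preferred semantics.

## A Omitted Proofs of Section 3

**Proof of Lemma 1.** All attackers of $E$ lie in $E^+$, so there is no attack between $E$ and $F^E$. Hence $D\mapsto E\cup D$ is a bijection from the conflict-free sets of $F^E$ to the conflict-free supersets of $E$. It preserves inclusion and reducts. An argument of $F^E$ is defended by $D$ in $F^E$ iff it is defended by $E\cup D$ in $F$. A conflict-free superset of $E$ defends all of $E$ and nothing in $E^+$. This gives item 1.

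In item 2 the image of the bijection contains all preferred sets and the ideal extension. In item 3 it contains all complete sets. The claims then follow from the definitions. ∎

**Proof of Lemma 2.** (1) This is trivial for $\mathsf{cf}$. Otherwise apply Lemma 1 with $D=\emptyset$. For $\mathsf{sst}$, use the case $\mathsf{pr}$ and Table 1.

(2) For subsets of the grounded extension, use Lemma 1(3). If $E$ is preferred, then $F^E$ has level 0, so its live terms have head $\mathsf{cf}$ or $\mathsf{na}$, and Lemma 1(1) applies.

(3) An argument that can be added to $E$ lies in $F^E$ and does not attack itself.

(4) An argument defended by $E$ is not in $E^+$, as $E$ is conflict-free. It is not in $F^E$, where it would be unattacked. So $E$ contains all it defends, and hence contains the least fixed point of the defence operator. ∎

**Proof of Proposition 1.** We have $\mathsf{pr}[T]\subseteq\mathsf{co}[T]\subseteq\mathsf{adm}[T]$. Let $\emptyset\ne E\in\mathsf{adm}[T](F)$ and let $D$ be preferred in $F^E$. Then $E\cup D$ is preferred by Lemma 1, and its reduct is $T$-vacuous by Lemma 2(2). ∎

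**Proof of Proposition 2.** Let $z$ attack itself. For (E1) to (E4), take the AFs
$$z\to a,\qquad a\leftrightarrow b\to z,\qquad a\leftrightarrow b,\qquad a\leftrightarrow z,$$
respectively. In each, $\{a\}$ is a $\sigma$-extension with a dead reduct and is not a $\tau$-extension.

(1) Necessity is clear. Suppose there is no such $G$, and let $E\in\sigma[S](F)$. By Lemma 2(1), $\emptyset\in\sigma[S](F^E)$, hence $\emptyset\in\tau[T](F^E)$. So $F^E$ is $T$-vacuous, and it remains to show $E\in\tau(F)$. For $\sigma=\mathsf{cf}$ this is trivial or follows from Lemma 2(3). For $\sigma\in\{\mathsf{sst},\mathsf{stb}\}$ and $\tau=\mathsf{sst}$ it is trivial. All other non-exceptional pairs are covered by Lemma 1 with $D=\emptyset$.

(2) Here $\tau\in\{\mathsf{cf},\mathsf{na}\}$, so it suffices that every AF $G$ is the reduct of a naive set. Add an argument $x$ that attacks nothing and is attacked by all of $G$, and take $\{x\}$. ∎

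## B Omitted Proofs of Section 4

A non-empty set $E$ *contributes* the conditions of which it is an extension. These form the union of the sets $W_\sigma(F^E)$ with $E\in\sigma(F)$, and $L(F)$ is the union of all contributions. We use two observations.

- (O1) A non-admissible set with a decided reduct contributes at most the atoms $\mathsf{cf}$ and $\mathsf{na}$.
- (O2) A conflict-free set $E$ that is neither naive nor complete contributes just $W_{\mathsf{cf}}(F^E)$. If $U$ consists of unattacked arguments of $F^E$ and $E\cup U$ is conflict-free, then $E\cup U$ also contributes all of this, by Lemma 2(2).

We need three constructions, always applied to disjoint copies. The AF $H^\bullet$ is $H$ with an additional isolated argument. The *join* $F_1\vee F_2$ of two non-empty AFs is their union together with all attacks between them, in both directions.

The AF $Q(G)$ extends $G$ by arguments $p,q,r$. It has all attacks between distinct arguments that involve $p$, $q$ or $r$, except for $(p,q)$, $(q,r)$, $(r,p)$ and the pairs $(g,p)$ with $g$ in $G$. For empty $G$ this is a 3-cycle, which we call $Z$.

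**Lemma 3.**

1. *$L(H^\bullet)=\Lambda(H)$. If $H$ has level 3, then $\Lambda(H)=L(H)$.*
2. *$L(F_1\vee F_2)$ is $L(F_1)\cup L(F_2)$ without the conditions with head $\mathsf{gr}$ and, if both AFs have positive level, without those with head $\mathsf{id}$.*
3. *Every non-empty conflict-free set of $Q(G)$ is non-admissible and has a decided reduct. Hence $L(Q(G))=\{\mathsf{cf},\mathsf{na}\}$.*

*Proof.* (1) The sets containing the isolated argument contribute $\Lambda(H)$ by Lemma 1(3). The others add nothing by (O2). If $H$ has level 3 and $\emptyset\in t(H)$, then $t$ has head $\mathsf{cf}$. By Lemma 2(2), the grounded extension is then also a $t$-extension.

(2) The non-empty conflict-free sets of the join are those of the two parts. Each keeps its reduct, and is naive, admissible, preferred or stable iff it is so in its part. No argument is unattacked.

If one part has level 0, the ideal extension is that of the other part. Otherwise there are disjoint preferred sets, and the ideal extension is empty.

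If a part has a stable extension, all conditions with head $\mathsf{sst}$ are live in that part and in the join. Otherwise, successors from different parts are non-empty and disjoint, hence incomparable. The non-empty semi-stable sets are then those of the parts.

(3) The reducts of $\{p\}$, $\{q\}$ and $\{r\}$ consist of $q$, $r$ and $p$, respectively. For a non-empty conflict-free $D$ in $G$, the reduct consists of $G^D$ and $p$, where $p$ is unattacked and attacks all of $G^D$. In each case the reduct is decided and contains an attacker of the set. ∎

**Proof of Theorem 1, necessity.** Let $F$ be non-dead of level $\ell$. We find a seed and finitely many packets that are contained in $L(F)$ and cover it.

For a non-empty conflict-free $E$, the *packet of $E$* is (P1) with $G=F^E$ if $E$ is naive, and (P2) with $G=F^E$ otherwise. In the second case $G$ is not dead by Lemma 2(3). These sets lie in $L(F)$ and cover its conditions with head $\mathsf{cf}$ or $\mathsf{na}$. For $\ell\le2$ we take all of them. This settles $\ell=0$.

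*Level 3.* Let $H$ be the $\mathsf{gr}$-successor. It has level at most 2 by Lemma 2(1). The supersets of the grounded extension contribute exactly $\Lambda_3(H)$ by Lemma 1(3). Any other non-empty conflict-free set is not complete, so it contributes exactly its packet. This is a 3-packet by Lemma 2(4).

*Level 2.* Let $H$ be the $\mathsf{id}$-successor, which has level at most 1. The supersets of the ideal extension contribute exactly $\Lambda_2(H)$ by Lemma 1. They include all preferred, semi-stable, stable and ideal sets.

*Level 1.* Every $\mathsf{sst}$-successor $H$ has level 0, and (1) and Lemma 1(1) give
$$\Lambda_1(H)\subseteq L(F).\tag{2}$$
If some $\mathsf{pr}$-successor is dead, one of its restrictions is a dead $\mathsf{sst}$-successor $H$. Then $\Lambda_1(H)$ contains all conditions with head $\mathsf{pr}$ or $\mathsf{sst}$. If $F$ has a stable extension, $H$ is empty and $\Lambda_1(H)$ also contains all conditions with head $\mathsf{stb}$.

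If no $\mathsf{pr}$-successor is dead, $F$ has no stable extension. Take any $\mathsf{sst}$-successor for the seed, (P3) for each $\mathsf{sst}$-successor, and (P4) for each $\mathsf{pr}$-successor. These packets lie in $L(F)$ by Lemma 2(2), and they cover the remaining conditions. ∎

**Proof of Theorem 1, sufficiency.** By Lemma 3, the seeds for $\ell=0,1,2,3$ are realised by $Z$, $H^\bullet\vee H^\bullet$, $H^\bullet\vee Z$ and $H^\bullet$, respectively. Now let $F$ be non-dead of level $\ell$ and let $P$ be an $\ell$-packet built from $G$. It suffices to realise $L(F)\cup P$, since the resulting AF is again non-dead of level $\ell$.

*(P1) for $\ell\le2$.* We may assume that $G$ is non-empty, replacing it by a self-attacker otherwise. Extend $Q(G)$ by an argument $x$ that is attacked by all other arguments and attacks exactly $p,q,r$. Call the result $K$, and let $F'=F\vee K$.

The set $\{x\}$ is naive and non-admissible, with reduct $G$, so it contributes $P$. The other non-empty conflict-free sets of $K$ attack $x$ and fall under (O1). In particular, $K$ has level 0. As $F$ has no unattacked argument, its non-empty conflict-free sets keep their reducts and their status under all basic semantics. So the sets other than $\{x\}$ contribute exactly $L(F)$.

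*(P1) for $\ell=3$.* Let $F'$ extend $F\vee G$ by arguments $u,w,x$ with the following attacks:

- every other argument attacks $x$;
- $x$ attacks $w$ and all of $F$;
- $w$ attacks all of $G$.

Then $U=\{u,w\}$ is an admissible subset of the grounded extension, with reduct $F$. Its supersets contribute $\Lambda(F)=L(F)$. Any other non-empty conflict-free set $E$ within $F$ and $U$ attacks $x$. So the members of $U\setminus E$ are unattacked in its reduct, and $E$ adds nothing by (O2).

A conflict-free set meeting $G$ has a reduct consisting of $w$, part of $G$ and possibly $u$, so (O1) applies. Finally, $\{x\}$ is naive and non-admissible with reduct $G^\bullet$. Since $G$ has level 3, $L(G^\bullet)=L(G)$, and $\{x\}$ contributes $P$.

*(P2).* Start with the AF $F'$ constructed for (P1), and let $G'$ be the reduct of $\{x\}$. For $\ell=3$ put $v=u$. Otherwise let $v$ be an argument of $G$ that does not attack itself, chosen unattacked in $G$ if possible. Obtain $F''$ by adding an argument $d$ that is attacked by all old arguments except $x$, and attacks all old arguments except $x$ and $v$.

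The new conflict-free sets are $\{d\}$ and $\{d,x\}$. Their reducts are $v\to x$ and $v$, and neither set defends itself against $v$. So (O1) applies.

Every old non-empty conflict-free set other than $\{x\}$ attacks $d$. It therefore keeps its reduct, and is naive or admissible iff it was before. The set $\{x\}$ stays non-admissible. Hence the preferred, semi-stable, stable and ideal sets are unchanged. So is the grounded extension: either neither AF has an unattacked argument, or $v$ is unattacked in both and $\{v\}$ has the same reduct in both.

The set $\{x\}$ is no longer naive, and its reduct $G''$ is $G'$ extended by $d$. The argument just given also applies to $G'$ and $G''$, where $\{d\}$ is the only new conflict-free set. It shows $L(G'')=L(G')=L(G)$. Thus $\{x\}$ now contributes exactly $W_{\mathsf{cf}}(G)$.

*(P3).* Here $P=\Lambda_1(G)$, and $F\vee G^\bullet$ works by Lemma 3.

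*(P4).* Let $H$ be a copy of an $\mathsf{sst}$-successor of $F$, and put $\tilde G=G\vee Q(H)$. Then $L(\tilde G)=L(G)$. Let $K$ extend $\tilde G$ by arguments $a,b$, where $b$ is in mutual attack with $a$ and with every argument of $\tilde G$ outside $H$.

The sets $\{a\}$ and $\{b\}$ are admissible, and their reducts $\tilde G$ and $H$ have level 0. No non-empty subset of $\tilde G$ is admissible. So $\{a\}$ and $\{b\}$ are the only non-empty admissible sets, $K$ has level 1, and only $\{b\}$ is semi-stable. By Lemma 1(1), the sets containing $a$ contribute $P$. Those containing $b$ contribute $\Lambda_1(H)$, which lies in $L(F)$ by (2).

Let $D$ be a non-empty conflict-free subset of $\tilde G$. It is neither naive nor complete in $K$. If $D$ is not contained in $H$, then $a$ is unattacked in $K^D$, and (O2) applies. Otherwise $K^D$ consists of $a,b,p$ and part of $H$, and has the stable extension $\{a,p\}$. All conditions with head $\mathsf{cf}$ or $\mathsf{na}$ are then live in $K^D$. So $L(G)\subseteq L(K^D)$, and $W_{\mathsf{cf}}(K^D)\subseteq W_{\mathsf{cf}}(G)\subseteq P$.

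Hence $L(F\vee K)=L(F)\cup P$ by Lemma 3(2). ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 3.** Let $\Phi=\mathsf Q_1x_1\dots\mathsf Q_nx_n\bigwedge\mathcal C$ be a closed quantified Boolean formula with clause set $\mathcal C$. For $J\subseteq\mathcal C$, let $\Phi_i(J)$ be $\mathsf Q_ix_i\dots\mathsf Q_nx_n\bigwedge J$ with all literals over $x_1,\dots,x_{i-1}$ deleted. So $\Phi_{n+1}(J)$ is true iff $J=\emptyset$. At stage $i$, let $J_v$ be the set of clauses in $J$ that are not satisfied by $x_i=v$.

Define
$$y=\mathsf{gr}[\mathsf{na}],\qquad k_0=\mathsf{id}[\mathsf{pr}],\qquad k_1=\mathsf{gr}[\mathsf{id}],\qquad \mathrm{all}(t)=\mathsf{id}[\mathsf{na}[t]],$$
$$l_v=\mathrm{all}(k_v),\qquad l_*=\mathsf{id}\big[\mathsf{na}[k_0],\mathsf{na}[k_1]\big],\qquad \mathrm{next}(S,t)=\mathsf{gr}\big[\mathsf{na}[\{\mathsf{gr},\mathrm{all}(t)\}\cup S]\big].$$
These conditions have the following properties.

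- If $y$ is live, then so are $k_0$ and $k_1$, since the grounded extension then has a dead reduct and is ideal.
- $\mathrm{all}(t)$ is live iff there is an $\mathsf{id}$-successor and $t$ is live in all its $\mathsf{na}$-successors.
- $\mathrm{next}(S,t)$ is live iff there is a $\mathsf{gr}$-successor and, in each of its $\mathsf{na}$-successors of level at most 2, $\mathrm{all}(t)$ or a member of $S$ is live.

Let $\beta_i=\{\mathsf{na}[\mathsf{gr},l_0],\mathsf{na}[\mathsf{gr},l_1]\}$ if $\mathsf Q_i=\forall$, and $\beta_i=\{\mathsf{na}[\mathsf{gr},l_*]\}$ otherwise. For a clause $c$, let $S_{c,i}=\{l_v\mid x_i=v\text{ satisfies }c\}$. Put
$$X_{n+1}=\{\mathsf{gr}\},\qquad X_i=\beta_i\cup\{\mathrm{next}(\emptyset,t)\mid t\in X_{i+1}\},$$
$$t_{c,n+1}=y,\qquad t_{c,i}=\mathrm{next}(S_{c,i},t_{c,i+1}),$$
and $X_i(J)=X_i\cup\{t_{c,i}\mid c\in J\}$. These sets have polynomial total size. We prove two claims by downward induction on $i$.

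*Claim 1. If $X_i(J)\subseteq L(F)$ and $y\notin L(F)$, then $\Phi_i(J)$ is true.*

For $i=n+1$ the assumption forces $J=\emptyset$. Let $i\le n$. Then $F$ has a $\mathsf{gr}$-successor $B$, which is not dead because $y$ is vacuous.

Each $\mathsf{na}[\mathsf{gr},l]\in\beta_i$ yields a naive set whose reduct $C$ is $\{\mathsf{gr},l\}$-vacuous. This set contains the grounded extension by Lemma 2(4), and properly so because $B$ is not dead. By Lemma 1, $C$ is an $\mathsf{na}$-successor of $B$. The conditions $\mathrm{next}(\emptyset,t)$ now show that $C$ has an $\mathsf{id}$-successor $G$, and that all of $X_{i+1}$ is live in every $\mathsf{na}$-successor of $G$.

Since $G$ exists, vacuity of $l_*$ in $C$ implies vacuity of $l_0$ or $l_1$. So we obtain such a $C$ with $l_{1-v}$ vacuous, for both values $v$ if $\mathsf Q_i=\forall$ and for some $v$ otherwise. Then $k_{1-v}$, and hence $y$, is vacuous in some $\mathsf{na}$-successor $F'$ of $G$.

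For $c\in J_v$ we have $S_{c,i}\subseteq\{l_{1-v}\}$. So $\mathrm{all}(t_{c,i+1})$ is live in $C$, and $t_{c,i+1}$ is live in $F'$. By induction $\Phi_{i+1}(J_v)$ is true, which proves the claim.

*Claim 2. If $\Phi_i(J)$ is true and $b\in\{0,1\}$, there is an AF $F$ with $X_i(J)\cup\{k_b\}\subseteq L(F)$ and $k_{1-b}\notin L(F)$.*

Let $V=\emptyset$ if $i=n+1$, and $V=\{0,1\}$ if $\mathsf Q_i=\forall$. Otherwise let $V=\{v\}$ with $\Phi_{i+1}(J_v)$ true. For $v\in V$, take $F_v$ from the claim for $i+1$, $J_v$ and $b=v$. Theorem 1 provides AFs with
$$L(G_v)=W_{\mathsf{cf},\mathsf{na}}(F_v),\qquad L(C_v)=\Lambda_2(G_v),$$
$$L(B)=\Lambda_{2-b}(Z)\cup\bigcup_{v\in V}W_{\mathsf{cf},\mathsf{na}}(C_v),\qquad L(F)=\Lambda_3(B).$$
Their levels are $0$, $2$, $2-b$ and $3$.

By (1), $\mathrm{all}(t)$ is live in $C_v$ iff $t$ is live in $F_v$. Moreover, $l_v$ is live in $C_v$, while $l_{1-v}$ and $l_*$ are vacuous. For $T\neq\emptyset$, the condition $\mathsf{na}[T]$ is live in $B$, and likewise in $F$, iff some $C_v$ is $T$-vacuous. So for $i\le n$, all of $\beta_i$ is live in $F$. For $S\subseteq\{l_0,l_1\}$, the condition $\mathrm{next}(S,t)$ is live in $F$ iff each $v\in V$ satisfies $l_v\in S$ or $t\in L(F_v)$. It follows that $X_i(J)\subseteq L(F)$.

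If $b=0$, then $k_0\in W_{\mathsf{id}}(Z)\subseteq L(F)$, and $k_1$ is vacuous because $B$ has level 2. If $b=1$, then $B$ has level 1, so $k_1$ is live. In this case the live conditions with head $\mathsf{id}$ form $W_{\mathsf{id}}(B)$, which does not contain $k_0$. This proves the claim.

Thus $\Phi$ is true iff some $F$ satisfies $X_1(\mathcal C)\subseteq L(F)$ and $y\notin L(F)$. Put $S=\{\mathsf{na}[t]\mid t\in X_1(\mathcal C)\}$. Such an $F$ exists iff $\mathsf{na}[y]$ is live in some $S$-vacuous AF $G$. Indeed, given $F$, realise $L(G)=W_{\mathsf{cf},\mathsf{na}}(F)$. Given $G$, take a $\{y\}$-vacuous $\mathsf{na}$-successor.

By Proposition 2(2), $\Phi$ is false iff $\mathrm{vac}_{\mathsf{na}[S]}(\mathsf{na}[y])=\mathsf{na}[S]$. One inclusion of this equation always holds, so the inclusion problem is hard as well. ∎

**Proof of Theorem 4.** Let $\Sigma$ be as in Theorem 2, without $\mathsf{gr}$ and $\mathsf{id}$. We tacitly intersect the sets $L$, $W$ and $\Lambda$ with $\Sigma$. For $Y\subseteq\Sigma$, let $M(Y)$ be the set of members of $\Sigma$ that are live in some $Y$-vacuous AF.

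By Lemma 3(2), there is a non-empty $Y$-vacuous AF $G_Y$ with $L(G_Y)=M(Y)$. Take the join of one witness for each member of $M(Y)$, or a self-attacker if there is none. Every $Y$-vacuous $G'$ satisfies $L(G')\subseteq L(G_Y)$. Hence
$$W_\rho(G_Y)\subseteq W_\rho(G')\text{ for all }\rho,\quad\text{and }G'\text{ is dead if }G_Y\text{ is.}\tag{3}$$

We claim that $t=\sigma[T]\in\Sigma$ belongs to $M(Y)$ iff $Y\cap P=\emptyset$, where $P$ is defined as follows.

- (a) For $\sigma=\mathsf{stb}$, put $P=\Sigma$.
- (b) For $\sigma\in\{\mathsf{cf},\mathsf{na}\}$, let $G=G_T$. Put $P=W_{\mathsf{cf},\mathsf{na}}(G)$ if $\sigma=\mathsf{na}$ or $G$ is dead. Otherwise put $P=W_{\mathsf{cf}}(G)\cup\{\mathsf{na}\}$.
- (c) For $\sigma\in\{\mathsf{pr},\mathsf{sst}\}$, let $G=G_{T\cup Y\cup\{\mathsf{pr}\}}$ and $H=G_{Y\cup\{\mathsf{pr}\}}$. Put $P=\Lambda_1(G)$ if $\sigma=\mathsf{sst}$ or $G$ is dead. Otherwise put $P=\Lambda_1(H)\cup L(G)\cup W_{\mathsf{cf},\mathsf{pr}}(G)$.

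In each case $t\in P$, and $P=L(F)$ for some $F$ by Theorem 1. This gives one direction.

Conversely, let $F$ be $Y$-vacuous with a $T$-vacuous $\sigma$-successor $G'$. In (a), all of $\Sigma$ is live in $F$. In (b), $P\subseteq L(F)$ by (3) and Lemma 2(3).

In (c), $G'$ is $(T\cup Y\cup\{\mathsf{pr}\})$-vacuous by Lemma 2. If $G$ is dead, so is $G'$, and we replace $G'$ by a dead $\mathsf{sst}$-successor. Likewise, any $\mathsf{sst}$-successor $H'$ is $(Y\cup\{\mathsf{pr}\})$-vacuous. Applying (3) to $G'$ and $H'$, together with (1) and Lemma 2(3), gives $P\subseteq L(F)\cup L(G)\cup L(H)$. This set is disjoint from $Y$, which proves the claim.

The claim yields a recursive test for $t\in M(Y)$. In case (c) with $\mathsf{pr}\in Y$, answer no at once. Otherwise, computing $Y\cap P$ needs only tests $t'\in M(Y')$, where $t'$ lies in the brackets of a member of $Y$ and $Y'$ is the index set of $G$ or $H$. Here we use that $G_{Y'}$ is dead iff $Y'$ contains $\mathsf{cf}$ or $\mathsf{na}$, which follows from $L(Z)=\{\mathsf{cf},\mathsf{na}\}$.

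Consider twice the largest depth in $Y\cup\{t\}$, plus one if $\mathsf{pr}\notin Y$. This number decreases with each call, so the recursion terminates. Every index set reached is the initial one, the bracket set of a member of $\Sigma$, or a union of at most two of these with $\{\mathsf{pr}\}$. So there are polynomially many distinct calls, and memoisation gives polynomial time.

It remains to decide the criterion of Proposition 2(1). If $\sigma=\mathsf{stb}$, there is no counterexample. If $\tau=\mathsf{stb}\neq\sigma$, a self-attacker is one. Otherwise, by Table 1, we must decide whether a member of $T'$ is live in some $S'$-vacuous AF. Here $S'$ and $T'$ extend $S$ and $T$ by at most one of the atoms $\mathsf{na},\mathsf{pr},\mathsf{gr}$.

The atom $\mathsf{gr}$ arises only from the head $\mathsf{co}$, and we eliminate it as follows. If $\mathsf{gr}\in S'$, delete it from both sets, since a join with a self-attacker makes $\mathsf{gr}$ vacuous and changes nothing on $\Sigma$. If it lies only in $T'$, replace it by $\mathsf{pr}$. This is correct because $\mathsf{pr}$ is live whenever $\mathsf{gr}$ is, and because for an $\mathsf{sst}$-successor $H$ of an $S'$-vacuous AF, $H^\bullet$ has level 3 and is $S'$-vacuous by (2). Finally, test whether $T'\cap M(S')=\emptyset$. ∎

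## D Omitted Proofs of Section 6

We use the theorem of Gurevich and Koryakov [10]: no decidable set contains all finite sets of Wang tiles that tile a torus and none of those that do not tile the plane.

A *subset model* has as its worlds the non-empty subsets of a finite non-empty set $U$, with an arbitrary valuation of propositional variables. The formula $\Diamond\varphi$ holds at $S$ if $\varphi$ holds at some non-empty proper subset of $S$, and $\Box=\neg\Diamond\neg$. The model is *monotone* if each variable true at a set is true at all its supersets. It *satisfies* the formulas true at $U$.

**Lemma 4.** *From a tile set one can compute a formula $\psi$ with the following properties. If the tiles tile a torus, some monotone subset model satisfies $\psi$. If any subset model satisfies $\psi$, the tiles tile the plane.*

*Proof.* Let $c$ range over the *colours* $\mathbb Z_2^2$, and $d$ over the directions $h=(1,0)$ and $v=(0,1)$. We use variables $a_c,f_c,e_{c,d}$ and one variable $\theta$ per tile. Write $\Diamond^+\varphi=\varphi\lor\Diamond\varphi$, and $\Box^+$ for its dual. The formula $s_k=\Diamond^{k-1}\top\land\neg\Diamond^k\top$ defines the sets of size $k$. Put
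$$o_c=\Box^+(s_1\to a_c),\qquad \hat a_c=\Diamond^+(s_1\land a_c),$$
$$\hat f_c=\Diamond^+(o_c\land f_c),\qquad \hat e_{c,d}=\Diamond^+(s_2\land e_{c,d}).$$
Let $\psi=\bigwedge_c\hat f_c\land\Box^+\chi$, where $\chi$ is the conjunction of the following formulas for all $c$ and $d$:

1. $s_1\to$ "exactly one $a_c$ and exactly one tile variable holds";
2. $s_2\land e_{c,d}\to\bigvee\big(\Diamond(a_c\land\theta)\land\Diamond(a_{c+d}\land\theta')\big)$, over all pairs where $\theta'$ may follow $\theta$ in direction $d$;
3. $o_c\to\neg\Diamond f_c$;
4. $\hat a_c\land\hat f_{c+d}\to\hat e_{c,d}$;
5. $s_4\land\hat e_{c,h}\land\hat e_{c,v}\land\hat e_{c+h,v}\to\hat e_{c+v,h}$.

Given a tiled torus, we may assume it is $U=\mathbb Z_{2m}^2$. Colour the cells by the parities of their coordinates. Make $a_c$ and $\theta$ true at the sets containing a cell of that colour or tile. Make $f_c$ true at the sets containing all cells of colour $c$. Make $e_{c,d}$ true at the sets containing some $\{x,x+d\}$ with $x$ of colour $c$. This monotone model satisfies $\psi$. For item 5, note that the premise forces exactly one cell of each colour, so the four cells form a square.

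Conversely, let a model satisfy $\psi$, and let $U_c$ be its set of elements of colour $c$. By $\hat f_c$, the variable $f_c$ holds at a non-empty subset of $U_c$. By item 3, this subset is $U_c$.

Call $y\in U_{c+d}$ a *$d$-neighbour* of $x\in U_c$ if $e_{c,d}$ holds at $\{x,y\}$. Item 4 at $\{x\}\cup U_{c+d}$, together with item 2, shows that every $x$ has a $d$-neighbour. Suppose $y$ is an $h$-neighbour of $x$, and $x',y'$ are $v$-neighbours of $x,y$. Then items 5 and 2 show that $y'$ is an $h$-neighbour of $x'$.

Choose an infinite sequence of successive $h$-neighbours, and then choose $v$-neighbours row by row. By item 2 this tiles the quadrant, and by compactness the plane can be tiled. ∎

**Proof of Theorem 5.** Consider formulas built from $\top$ by Boolean connectives and operators $\langle\sigma\rangle$ for $\sigma\in\{\mathsf{cf},\mathsf{adm},\mathsf{gr}\}$. An AF satisfies $\langle\sigma\rangle\varphi$ if one of its $\sigma$-successors satisfies $\varphi$. Let $\sigma_\varphi$ select the $\sigma$-extensions whose reduct satisfies $\varphi$. These semantics are expressible:
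$$\sigma_\top=\sigma,\qquad\sigma_{\neg\varphi}=\sigma\setminus\sigma_\varphi,\qquad\sigma_{\varphi\land\varphi'}=\sigma_\varphi\setminus(\sigma\setminus\sigma_{\varphi'}),\qquad\sigma_{\langle\tau\rangle\varphi}=\sigma\setminus\mathrm{vac}_\sigma(\tau_\varphi).$$
We have $\mathsf{cf}_{\neg\varphi}=\mathsf{cf}$ iff no AF satisfies $\varphi$. So it suffices to show that satisfiability by an AF is undecidable.

Put $\psi$ from Lemma 4 into negation normal form, and list its variables as $p_1,\dots,p_m$. Let $\gamma=\langle\mathsf{gr}\rangle(\langle\mathsf{cf}\rangle\top\land\neg\langle\mathsf{adm}\rangle\top)$. Define a translation that commutes with the Boolean connectives by
$$p_i^*=\langle\mathsf{cf}\rangle\langle\mathsf{gr}\rangle\big(\langle\mathsf{adm}\rangle^i\top\land\neg\langle\mathsf{adm}\rangle^{i+1}\top\big),$$
$$(\Diamond\varphi)^*=\langle\mathsf{adm}\rangle(\gamma\land\varphi^*),\qquad(\Box\varphi)^*=\neg\langle\mathsf{cf}\rangle(\gamma\land\neg\varphi^*).$$

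*From AFs to subset models.* Let $F$ satisfy $\gamma\land\psi^*$, and let $U\neq\emptyset$ be its grounded extension. For $S\subseteq U$ put $F_S=F^{U\setminus S}$. An attacker of $S$ in $F_S$ is attacked by $U$ but not by $U\setminus S$. So $S$ is admissible in $F_S$. Its reduct $F^U$ has level 0, so $S$ is preferred in $F_S$.

Let $S'\subseteq S$ be the grounded extension of $F_S$. The reduct of $(U\setminus S)\cup S'$ in $F$ is $(F_S)^{S'}$, which has level at most 2. Lemma 2(4) gives $S'=S$. Hence $F_S$ satisfies $\gamma$ iff $S\ne\emptyset$, and all admissible sets of $F_S$ are subsets of $S$.

Thus every $\mathsf{adm}$-successor of $F_S$ is some $F_T$ with $T\subsetneq S$, and every such $F_T$ is a $\mathsf{cf}$-successor of $F_S$. Make $p_i$ true at $S$ iff $F_S$ satisfies $p_i^*$. By induction on $\varphi$ in negation normal form, if $S\neq\emptyset$ and $F_S$ satisfies $\varphi^*$, then $\varphi$ holds at $S$. So this subset model satisfies $\psi$.

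*From monotone subset models to AFs.* Let a monotone model over $U$ satisfy $\psi$. Take $m$ disjoint 2-cycles, let $H_i$ be the union of the first $i$, and put $H=Q(H_m)$. Let $F$ consist of $H$, the elements of $U$ as unattacked arguments, and an argument $g_{S,i}$ whenever $p_i$ holds at $S$. The argument $g_{S,i}$ is attacked by $S$, by all of $H$ and by all other $g$-arguments. Within $H$ it attacks exactly the arguments outside $H_i$.

For $S\neq\emptyset$, the AF $F_S=F^{U\setminus S}$ consists of $S$, $H$ and the $g_{T,i}$ with $T\subseteq S$. Its $\mathsf{gr}$-successor is $H$, so it satisfies $\gamma$. Its non-empty conflict-free sets are of three kinds.

- Subsets of $S$. They are admissible, and their reducts are the $F_T$ with $T\subsetneq S$. Here $F_\emptyset=H$ has no $\mathsf{gr}$-successor.
- Sets meeting $H$. Their reducts are decided by Lemma 3(3), so they have an empty $\mathsf{gr}$-successor.
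- Sets containing some $g_{T,i}$. They avoid $T$, so the reduct is $H_i$ with at least one isolated argument. Its $\mathsf{gr}$-successor is $H_i$.

Hence the $\mathsf{cf}$-successors satisfying $\gamma$ are exactly the $F_T$ with $\emptyset\neq T\subsetneq S$, and the same holds for the $\mathsf{adm}$-successors. The longest chain of $\mathsf{adm}$-successors has length $i$ from $H_i$, and length 0 from $H$ and from the empty AF. So $F_S$ satisfies $p_i^*$ iff it contains some $g_{T,i}$. By monotonicity, this holds iff $p_i$ is true at $S$. By induction, $F_S$ satisfies $\varphi^*$ iff $\varphi$ holds at $S$. In particular, $F=F_U$ satisfies $\gamma\land\psi^*$.

By Lemma 4, $\gamma\land\psi^*$ is satisfiable if the tiles tile a torus, and unsatisfiable if they do not tile the plane. A decision procedure would therefore contradict [10]. ∎
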